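\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vd}{\mathcal{V}_d}
\newcommand{\Vx}{\mathcal{V}_{\bx}}
\newcommand{\Pd}{P_{\Vd}}
\newcommand{\Px}{P_{\Vx}}
\newcommand{\Pdx}{P_{\Vd}^{\bx}}
\newcommand{\Gx}{G^{\bx}}
\newcommand{\nV}[1]{\|#1\|_{\V}}
\newcommand{\nx}[1]{\|#1\|_{\bx}}

\title{A short proof and a correction of the quasi-optimality bound for
sample-based approximation in reproducing kernel Hilbert spaces}
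\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hegemann, Nouy and Trunschke bound the squared error of a kernel-based
projection by $1+\mu^2\tau^2$ times the squared best approximation error,
where $\mu$ and $\tau$ are computed from the sample points.
We show that this bound is false for their choice of $\tau$ when $\mu$ is
slightly larger than $1$, and we give a very short proof of the strongest true
version, in which the factor is $\mu^2$.
That factor is known from sampling theory.
Our proof is one chain of three inequalities, followed by the expansion of a
square.
It uses neither operator norms nor the Cauchy--Schwarz inequality, and it
yields the original bound for every point set for which that bound is true.
The same chain gives the error bound of the parametrised background data weak
(PBDW) method.
\end{abstract}

\noindent\textbf{\emph{AMS subject classifications.}}
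41A65 $\cdot$ 46C05 $\cdot$ 46E22

\section{Introduction}

This note concerns the error made when a function in a \emph{reproducing kernel
Hilbert space} (RKHS) is approximated in a given subspace from finitely many of
its values.

Let $\V$ be a real RKHS on a set $\mathcal X$ with kernel $k$, and let
$\Vd\subseteq\V$ be a subspace of finite dimension $d\ge1$.
For $\bx\in\mathcal X^n$, let $\Vx$ be the span of
$k(x_1,\cdot),\dots,k(x_n,\cdot)$, and write $\Pd$ and $\Px$ for the orthogonal
projections onto the two subspaces.
The seminorm $\nx{v}:=\nV{\Px v}$ depends only on the values of $v$ at $\bx$.
It defines an approximation and a stability constant,
\[
  \Pdx u:=\argmin_{v\in\Vd}\,\nx{u-v}
  \qquad\text{and}\qquad
  \mu:=\max_{v\in\Vd\setminus\{0\}}\frac{\nV{v}}{\nx{v}}\in[1,\infty].
\]
Let $\Gx$ be the Gramian, with respect to this seminorm, of a $\V$-orthonormal
basis of $\Vd$.
The main theorem of Hegemann, Nouy and Trunschke~\cite[Theorem~4]{HNT} asserts
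that, if $\mu<\infty$, then
\begin{equation}\label{eq:claim}
  \nV{u-\Pdx u}^2\le(1+\mu^2t^2)\,\nV{u-\Pd u}^2
  \qquad\text{for all }u\in\V
\end{equation}
holds with $t$ equal to
\[
  \tau:=\min\{\|I-\Gx\|_{\mathrm{Fro}}+\|I-\Gx\|_2,\,1\}.
\]
\emph{This assertion cannot be proved as it stands, because it is false for
some point sets.}
Example~\ref{ex:counter} refutes it with two points in $H^1_0([-1,1])$.
We therefore prove~\eqref{eq:claim} for every $t$ for which it is true.

\begin{theorem*}
Suppose that $\mu<\infty$. Then $\Pdx$ is well-defined and
\begin{equation}\label{eq:sharp}
  \nV{u-\Pdx u}\le\mu\,\nV{u-\Pd u}\qquad\text{for all }u\in\V.
\end{equation}
Moreover, \eqref{eq:claim} holds for a number $t\ge0$ if and only if
\[
  t\ge\delta:=(1-\mu^{-2})^{1/2}=\|I-\Gx\|_2^{1/2}.
\]
\end{theorem*}

This summarises Lemma~\ref{lem:basic}, Theorem~\ref{thm:main} and
Corollary~\ref{cor:all}.
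The assertion of~\cite{HNT} thus follows from~\eqref{eq:sharp} when
$\tau\ge\delta$, and it is false otherwise.
It becomes true for all point sets with $\mu<\infty$ if $\tau^2$ is replaced by
$\tau$.

Inequality~\eqref{eq:sharp} and its sharpness are
known~\cite[Theorem~2.7]{BG}.
What this note contributes is the proof of Theorem~\ref{thm:main} and the
correction to~\cite{HNT}.

\subsection{Structure}

Section~\ref{sec:notation} fixes the notation.
Section~\ref{sec:exact} contains the proof of~\eqref{eq:sharp}.
Section~\ref{sec:constant} shows that the constant is attained and compares it
with the one in~\cite{HNT}.
Section~\ref{sec:discussion} discusses what has been simplified, and
Appendix~\ref{app:pbdw} treats the PBDW method.
None of the proofs depends on a cited result.

\subsection{Related work}

\paragraph{Oblique projections.}
Berger and Gr\"ochenig~\cite{BG} study the operator $\Pdx$ for a pair of
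subspaces of an arbitrary Hilbert space.
They identify it with the oblique projection onto $\Vd$ along
$(\Px\Vd)^\perp$, compute the relevant angle, and obtain~\eqref{eq:sharp} from
a result of Adcock, Hansen and Poon~\cite[Corollary~3.5]{AHP}.
That result rests on Kato's identity $\|I-\Pi\|=\|\Pi\|$ for bounded
projections $\Pi\ne0,I$ on a Hilbert space~\cite{Kato}.
Xu and Zikatanov~\cite{XZ} had used the identity in the same way for
Petrov--Galerkin methods.
Its proofs are surveyed by Szyld~\cite{Szyld}, and Andreev~\cite{Andreev}
simplifies the one by Kato.

One well-known proof of the identity exchanges the lengths of $\Pi z$ and
$(I-\Pi)z$, which leaves their inner product unchanged (see~\cite{Szyld}).
We borrow from it the idea of scaling two vectors by reciprocal factors.
We apply the idea to a different pair, namely the errors of two competing
approximations, and our factor does not depend on the vectors.
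The algebra that results is that of the circle of Apollonius.

\paragraph{Direct estimates for Petrov--Galerkin methods.}
The shortest earlier proof of~\eqref{eq:sharp} that we know runs as follows in
the present setting.
By Pythagoras' theorem, $\nV{v-\Px v}\le\delta\nV{v}$ on $\Vd$.
The orthogonality relations of both $\Pd$ and $\Pdx$, combined with the
Cauchy--Schwarz inequality, then give
$\nV{\Pd u-\Pdx u}\le\delta\nV{u-\Pdx u}$.
This estimate appears in Dahmen, Plesken and
Welper~\cite[Proposition~3.6]{DPW}, who deduce the factor $(1-\delta)^{-1}$.
A second use of Pythagoras' theorem gives $(1-\delta^2)^{-1/2}=\mu$, the factor
in Zahm, Billaud-Friess and Nouy~\cite[Section~2.1]{ZBN}.
Carstensen~\cite{Car} also derives the optimal constant for general
Petrov--Galerkin schemes without Kato's identity.
We know that note only from its abstract and make no comparison with its proof.

\paragraph{PBDW method.}
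The method of Maday, Patera, Penn and Yano~\cite{MPPY} adds to $\Pdx u$ the
kernel interpolant of the residual.
Its error bound with constant $\mu$ can be found in Binev et al.~\cite{Binev}
and receives a separate proof in~\cite[Appendix~A]{HNT}.
Here it follows by keeping one term that the proof of Theorem~\ref{thm:main}
discards.

\section{Notations}
\label{sec:notation}

\begin{itemize}
\item The point set $\bx\in\mathcal X^n$ is fixed and may contain repetitions.
  We suppress the dependence of $\mu$, $\tau$ and $\delta$ on $\bx$.
\item $(\cdot,\cdot)_{\V}$ is the inner product of $\V$, and $P_{\mathcal W}$
  is the orthogonal projection onto a closed subspace $\mathcal W$.
\item $(v,w)_{\bx}:=(\Px v,\Px w)_{\V}$ is the semi-inner product that induces
  $\nx{\cdot}$. Since $\Px$ is an orthogonal projection,
  $\nx{\cdot}\le\nV{\cdot}$.
\item $v(\bx):=(v(x_i))_{i}\in\mathbb R^n$ and $K:=(k(x_i,x_j))_{i,j}$.
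  The pseudo-inverse of $K$ is $K^+$.
\item $b_1,\dots,b_d$ is a $\V$-orthonormal basis of $\Vd$, and
  $\Gx_{ij}:=(b_i,b_j)_{\bx}$.
\item $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm{Fro}}$ are the spectral and the
  Frobenius norm of a matrix.
\end{itemize}

\section{Exact evaluations}
\label{sec:exact}

We first record that the approximation exists and that it and the constants can
be computed.
These standard facts also appear in~\cite{HNT}.
The error bound needs only the normal equations~\eqref{eq:normal}.

\begin{lemma}\label{lem:basic}
For $v,w\in\V$ we have $(v,w)_{\bx}=v(\bx)^\intercal K^+w(\bx)$.
Moreover, $\lambda_{\min}(\Gx)=\mu^{-2}$ and $\|I-\Gx\|_2=1-\mu^{-2}$.
If $\mu<\infty$, then for every $u\in\V$ the minimiser $\Pdx u$ exists, is
unique, and satisfies
\begin{equation}\label{eq:normal}
  (u-\Pdx u,v)_{\bx}=0\qquad\text{for all }v\in\Vd.
\end{equation}
\end{lemma}

\begin{proof}
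Write $\Px v=\sum_i\alpha_ik(x_i,\cdot)$ and $\Px w=\sum_i\beta_ik(x_i,\cdot)$.
The reproducing property gives $K\alpha=v(\bx)$ and $K\beta=w(\bx)$, so
$(v,w)_{\bx}=\alpha^\intercal K\beta=\alpha^\intercal KK^+K\beta
=v(\bx)^\intercal K^+w(\bx)$.
The Rayleigh quotient of $\Gx$ at $c\ne0$ is $\nx{v}^2/\nV{v}^2\le1$, where
$v=\sum_jc_jb_j$.
This proves the two formulas involving $\Gx$.
If $\mu<\infty$, then $\Gx$ is invertible, so some $\hat u\in\Vd$ satisfies
$(u-\hat u,b_j)_{\bx}=0$ for all $j$.
For $v\in\Vd\setminus\{\hat u\}$ we get
$\nx{u-v}^2=\nx{u-\hat u}^2+\nx{\hat u-v}^2>\nx{u-\hat u}^2$.
\end{proof}

We now compare the error of $\Pdx u$ with that of an arbitrary $w\in\Vd$.
The choice $w=\Pd u$ gives~\eqref{eq:sharp}.

\begin{theorem}\label{thm:main}
Suppose that $\mu<\infty$. Then $\nV{u-\Pdx u}\le\mu\nV{u-w}$ for all $u\in\V$
and $w\in\Vd$.
\end{theorem}

\begin{proof}
Let $e:=u-\Pdx u$ and $r:=u-w$, and take any real $m>\mu$.
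The function $m(r-e)$ lies in $\Vd$, so by~\eqref{eq:normal} adding
$(m-m^{-1})e$ to it cannot decrease its seminorm. Hence
\begin{equation}\label{eq:chain}
  \nV{r-e}\;\le\;\nx{m(r-e)}\;\le\;\nx{mr-m^{-1}e}\;\le\;\nV{mr-m^{-1}e},
\end{equation}
where the first inequality comes from the definition of $\mu$.
Square the two ends. Both have the mixed term $-2(r,e)_{\V}$, and what remains
is
\[
  (1-m^{-2})\,\nV{e}^2\le(m^2-1)\,\nV{r}^2 .
\]
Since $m>1$, this says that $\nV{e}\le m\nV{r}$. Let $m$ decrease to $\mu$.
\end{proof}

\begin{remark}\label{rem:convex}
The middle inequality in~\eqref{eq:chain} needs only $(r-e,e)_{\bx}\ge0$.
Suppose that $\hat u$ minimises $\nx{u-\cdot}$ over a convex set
$\mathcal C\subseteq\Vd$, such as the non-negative functions in $\Vd$.
The first-order condition is $(\hat u-w,u-\hat u)_{\bx}\ge0$ for all
$w\in\mathcal C$, which is the required inequality for $e=u-\hat u$.
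The same proof therefore gives
$\nV{u-\hat u}\le\mu\inf_{w\in\mathcal C}\nV{u-w}$, although $\hat u$ need not
depend linearly on $u$.
\end{remark}

\section{Comparing the constants}
\label{sec:constant}

The factor $\mu$ is attained by a function that vanishes at all sample points.

\begin{proposition}\label{prop:sharp}
If $1<\mu<\infty$, then some $u\in\V$ satisfies
$\nV{u-\Pdx u}=\mu\nV{u-\Pd u}>0$.
\end{proposition}

\begin{proof}
Choose $v\in\Vd$ with $\nV{v}=1$ and $\nx{v}=\mu^{-1}$, and let $u:=v-\Px v$.
Then $\nx{u}=0$, so $\Pdx u=0$.
Moreover, $(u,v)_{\V}=\nV{u}^2=\delta^2>0$, and thus
\[
  \nV{u-\Pd u}^2\le\nV{u-\delta^2v}^2=\delta^2-\delta^4
  =\mu^{-2}\nV{u-\Pdx u}^2 .
\]
Theorem~\ref{thm:main} gives the reverse inequality.
\end{proof}

This decides exactly when the bound of~\cite{HNT} is valid.

\begin{corollary}\label{cor:all}
Let $\mu<\infty$ and $t\ge0$.
Then~\eqref{eq:claim} holds if and only if $t\ge\delta$.
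In particular, \eqref{eq:claim}
\begin{enumerate}[label=(\roman*)]
\item always holds with $t=\sqrt\tau$, and hence with $t=1$;
\item holds with $t=\tau$ if $\mu=1$ or $\mu\ge2/\sqrt3$;
\item fails with $t=\tau$ if $0<1-\mu^{-2}<(1+\sqrt d)^{-2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\mu^2=1+\mu^2\delta^2$, Theorem~\ref{thm:main} gives~\eqref{eq:claim}
for $t\ge\delta$.
If $t<\delta$, then $\mu>1$, and the function of Proposition~\ref{prop:sharp}
violates~\eqref{eq:claim}.
Lemma~\ref{lem:basic} and the inequalities
$\|\cdot\|_2\le\|\cdot\|_{\mathrm{Fro}}\le\sqrt d\,\|\cdot\|_2$ give, as
in~\cite{HNT},
\[
  \min\{2\delta^2,1\}\le\tau\le\min\{(1+\sqrt d)\delta^2,1\}.
\]
The lower bound implies $\tau\ge\delta^2$, which proves~(i).
It also implies $\tau\ge\delta$ if $\delta=0$ or $\delta\ge\frac12$, which
proves~(ii).
The upper bound implies $\tau<\delta$ if $0<\delta<(1+\sqrt d)^{-1}$, which
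proves~(iii).
\end{proof}

The failure occurs in one of the test cases of~\cite[Section~8.2]{HNT}, where
it can be checked by hand, independently of Theorem~\ref{thm:main}.

\begin{example}\label{ex:counter}
Let $\V=H^1_0([-1,1])$ with the kernel
$k(x,y)=\frac14(1+\min\{x,y\})(1-\max\{x,y\})$, whose norm is given by
$\nV{f}^2=2\int_{-1}^1f'(x)^2\,\mathrm dx$.
Let $d=1$, let $\Vd$ be spanned by $v(x)=1-x^2$, and take the equispaced points
$x_i=-1+ih$, $1\le i\le n$, with $h=2/(n+1)$.
Then $\Px$ is piecewise linear interpolation.
On a cell with midpoint $c$, the function $u:=v-\Px v$ has derivative
$-2(x-c)$. Therefore
\[
  \nV{v}^2=\frac{16}3
  \qquad\text{and}\qquad
  (u,v)_{\V}=\nV{u}^2=2(n+1)\frac{h^3}{3}=\frac{\nV{v}^2}{(n+1)^2}.
\]
It follows that $\Gx=\mu^{-2}=1-(n+1)^{-2}$ and $\tau=2(n+1)^{-2}$.
Moreover, $\Pdx u=0$ and $\Pd u=(n+1)^{-2}v$, so that
$\nV{u-\Pd u}^2=(1-(n+1)^{-2})\nV{u}^2$.
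For $n=2$, that is, for $\bx=(-\frac13,\frac13)$, we find
\[
  \frac{\nV{u-\Pdx u}^2}{\nV{u-\Pd u}^2}=\frac98
  \;>\;\frac{19}{18}=1+\mu^2\tau^2 .
\]
Since $\delta/\tau=(n+1)/2$ is unbounded, multiplying $\tau$ by a constant
would not repair the bound.
\end{example}

\begin{remark}
The gap in~\cite{HNT} lies in the estimate of the operator called $A_2$ in
Appendix~B of that paper.
There, the orthogonal complement of $\Vd$ in $\Vd+\Vx$ is taken to be a
subspace of $\Vx$.
In Example~\ref{ex:counter}, the function $u-\Pd u=\mu^{-2}v-\Px v$ belongs to
this complement, but it is not piecewise linear.
\end{remark}

\begin{remark}
The introduction of~\cite{HNT} states the theorem without defining the
constants.
It asks only for computable $\tilde\mu\ge1$ and
$0\le\tilde\tau\le\min\{(1+\sqrt d)(1-\tilde\mu^{-2}),1\}$ for which the factor
$1+\tilde\mu^2\tilde\tau^2$ is valid.
As a pure existence statement this is true, though not with the intended
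constants. Take
\[
  \tilde\mu:=\tfrac12\bigl(\sqrt{\mu^2+3}+\sqrt{\mu^2-1}\bigr)
  \qquad\text{and}\qquad
  \tilde\tau:=1-\tilde\mu^{-2}.
\]
Then $\tilde\mu$ is finite exactly when $\mu$ is, and in that case
$\tilde\mu\tilde\tau=\tilde\mu-\tilde\mu^{-1}=\sqrt{\mu^2-1}$.
Hence $1+\tilde\mu^2\tilde\tau^2=\mu^2$, and Theorem~\ref{thm:main} applies.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\paragraph{Theory}
The argument in~\cite{HNT} reduces the error to the norm of a product of three
projections, splits this product in two, and treats each part by a computation
with pseudo-inverses.
The argument by oblique projections needs the norm of $\Pdx$ and a proof of
Kato's identity.
The chain~\eqref{eq:chain} replaces all of this, and each of its steps is one
of the three basic facts of the setting: the definition of $\mu$, the normal
equations, and $\nx{\cdot}\le\nV{\cdot}$.

The direct estimate of~\cite{DPW,ZBN} is already short, so the gain over it is
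smaller.
Our proof dispenses with the passage from $\mu$ to $\delta$, with the
Cauchy--Schwarz inequality, and with the best approximation $\Pd u$ and the
orthogonal splitting of the error that it provides.

\paragraph{Application}
The correction supports the strategy of~\cite{HNT}, which is to choose points
that make $\mu$ small, because $\mu$ is exactly the quasi-optimality factor.
What changes is the certificate for very good point sets.
For fixed $d$ and $\Gx\to I$, the worst-case ratio of the squared errors
exceeds $1$ by a term of order $\|I-\Gx\|_2$, and not of order
$\|I-\Gx\|_2^2$.
The sampling and subsampling results of~\cite{HNT} concern the size of $\mu$
and are not examined here.

\begin{thebibliography}{99}

\bibitem{AHP}
B.~Adcock, A.~C. Hansen and C.~Poon.
Beyond consistent reconstructions: optimality and sharp bounds for generalized
sampling, and application to the uniform resampling problem.
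arXiv:1301.2831, 2013.

\bibitem{Andreev}
R.~Andreev.
A note on the norm of oblique projections.
Preprint, 2013.

\bibitem{BG}
P.~Berger and K.~Gr\"ochenig.
Sampling and reconstruction in different subspaces by using oblique
projections.
arXiv:1312.1717, 2013.

\bibitem{Binev}
P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova and P.~Wojtaszczyk.
Data assimilation in reduced modeling.
\emph{SIAM/ASA Journal on Uncertainty Quantification} 5 (2017), 1--29.

\bibitem{Car}
C.~Carstensen.
A note on the quasi-best approximation constant.
\emph{Computational Methods in Applied Mathematics} (2025).
doi:10.1515/cmam-2025-2025.

\bibitem{DPW}
W.~Dahmen, C.~Plesken and G.~Welper.
Double greedy algorithms: reduced basis methods for transport dominated
problems.
arXiv:1302.5072, 2013.

\bibitem{HNT}
N.~Hegemann, A.~Nouy and P.~Trunschke.
Sample-based almost-sure quasi-optimal approximation in reproducing kernel
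Hilbert spaces.
arXiv:2407.06674, first posted 2024.
The main theorem is Theorem~2 in the version by Trunschke and Nouy alone.

\bibitem{Kato}
T.~Kato.
Estimation of iterated matrices, with application to the von Neumann condition.
\emph{Numerische Mathematik} 2 (1960), 22--29.

\bibitem{MPPY}
Y.~Maday, A.~T. Patera, J.~D. Penn and M.~Yano.
A parameterized-background data-weak approach to variational data assimilation:
formulation, analysis, and application to acoustics.
\emph{International Journal for Numerical Methods in Engineering} 102 (2015),
933--965.

\bibitem{Szyld}
D.~B. Szyld.
The many proofs of an identity on the norm of oblique projections.
\emph{Numerical Algorithms} 42 (2006), 309--323.

\bibitem{XZ}
J.~Xu and L.~Zikatanov.
Some observations on Babu\v{s}ka and Brezzi theories.
\emph{Numerische Mathematik} 94 (2003), 195--202.

\bibitem{ZBN}
O.~Zahm, M.~Billaud-Friess and A.~Nouy.
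Projection based model order reduction methods for the estimation of
vector-valued variables of interest.
arXiv:1603.00336, 2016.

\end{thebibliography}

\appendix
\section{Proof of the PBDW error bound}
\label{app:pbdw}

\begin{proposition}[\cite{Binev}]
Suppose that $\mu<\infty$ and let $\mathcal Z:=\Vx\cap\Vd^\perp$.
For every $u\in\V$, the PBDW interpolant $u^{d,\bx}:=\Pdx u+\Px(u-\Pdx u)$
satisfies
\[
  \nV{u-u^{d,\bx}}\le\mu\,\nV{u-P_{\Vd\oplus\mathcal Z}u}.
\]
\end{proposition}

\begin{proof}
Let $e:=u-\Pdx u$, $r:=u-\Pd u$ and $m>\mu$.
By~\eqref{eq:normal}, the squares of the two middle terms in~\eqref{eq:chain}
differ by exactly $(m-m^{-1})^2\nx{e}^2$.
Keeping this difference gives
\[
  (1-m^{-2})\nV{e}^2+(m-m^{-1})^2\nx{e}^2\le(m^2-1)\nV{r}^2 .
\]
Divide by $1-m^{-2}$, let $m$ decrease to $\mu$, and rearrange to obtain
\[
  \nV{e}^2-\nx{e}^2\le\mu^2\bigl(\nV{r}^2-\nx{e}^2\bigr).
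\]
The left-hand side equals $\nV{e-\Px e}^2=\nV{u-u^{d,\bx}}^2$.
For the right-hand side, note that $\Px e\in\mathcal Z$ by~\eqref{eq:normal},
while $u-\Px e=\Pdx u+(e-\Px e)$ lies in $\Vd+\Vx^\perp$ and is therefore
orthogonal to $\mathcal Z$.
Thus $\Px e=P_{\mathcal Z}u$, and since $\mathcal Z\perp\Vd$,
\[
  \nV{r}^2-\nx{e}^2
  =\nV{u}^2-\nV{\Pd u}^2-\nV{P_{\mathcal Z}u}^2
  =\nV{u-P_{\Vd\oplus\mathcal Z}u}^2 .
  \qedhere
\]
\end{proof}

\end{document}
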